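\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[top=3.0cm,bottom=3.0cm,left=2.2cm,right=2.2cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ch}{\operatorname{Ch}}

\begin{document}

\title[GMRES bounds from real eigenvalues]{GMRES bounds from real eigenvalues for symmetric multiple saddle-point systems with block-triangular preconditioners}
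\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study GMRES for symmetric, block-tridiagonal multiple saddle-point systems with $N+1$ blocks. The preconditioner is block-triangular, with arbitrary symmetric positive definite Schur complement approximations, and these also define the inner product. The preconditioned matrix may have complex eigenvalues and Jordan blocks. We prove that three real eigenvalues nevertheless bound the convergence, for every such system. Let $\lmin$ and $\lmax$ be the extremal real eigenvalues, and let $\theta$ be the smallest real eigenvalue of the proper leading block subproblems, with $1$ always counted among these values. The residual decays exponentially with rate at least $c\,16^{-N}\sqrt{\theta\min\{\theta,\lmin\}/\lmax}$, and the prefactor depends only on $N$, $\theta$ and $\lmax$. For fixed $N$ this rate is optimal up to a constant, and an exponential dependence on $N$ is unavoidable. The rate $\sqrt{\lmin/\lmax}$, suggested by recent experiments, fails in the worst case. We show that it holds, up to constants and with high probability, for bounded, randomly oriented blocks of comparable sizes in which only a small fraction of the modes is poorly preconditioned.
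\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

This paper concerns the convergence of GMRES \cite{SS86} for the multiple saddle-point linear system
\begin{equation}\label{system}
\cA\boldsymbol{x}=\boldsymbol{b},\qquad
\cA=\begin{bmatrix}
A_0 & B_1^\top & & \\
B_1 & -A_1 & \ddots & \\
 & \ddots & \ddots & B_N^\top\\
 & & B_N & (-1)^N A_N
\end{bmatrix},\qquad N\ge1 .
\end{equation}
Throughout, the blocks $A_k\in\R^{n_k\times n_k}$ are symmetric positive semi-definite, $A_0$ is definite, and each $B_k\in\R^{n_k\times n_{k-1}}$ has full row rank. Systems of this form occur in coupled flow problems \cite{BeikBenzi} and in PDE-constrained optimization \cite{PP24,SZ}. The case $N=1$ is surveyed in \cite{BGL}.

A standard preconditioner $\cP$ keeps the upper off-diagonal blocks of $\cA$ and places approximate Schur complements on the diagonal. The spectrum of $\cP^{-1}\cA$ was analyzed by Simoncini \cite{Sim04} for $N=1$, and by Bergamaschi, Bergamaschi and Pearson \cite{BBP} for general $N$. The latter authors show that the complex (that is, non-real) eigenvalues satisfy $|\lambda-1|<1$, and they bound the real ones by roots of explicit polynomials.

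Two obstacles separate these results from a convergence bound. First, the disc $|\lambda-1|<1$ has the origin on its boundary. Second, nothing is proved about the eigenvectors, and for general matrices any spectrum is compatible with any non-increasing GMRES residual curve \cite{GPS}. Yet the experiments in \cite[Sec.~6]{BBP} show iteration counts that correlate with the square root of the ratio of the extremal \emph{real} eigenvalues, although the complex eigenvalues come very close to the boundary of the disc.

The convergence theorems known to us need further hypotheses. For $N=1$, Bramble and Pasciak \cite{BP88} scale the approximation of $A_0$ so that the preconditioned matrix is self-adjoint in a positive definite inner product. Field-of-values bounds \cite{KS99,LW04,BeikBenzi} rely on suitably scaled or sufficiently accurate blocks. Chen and Greif \cite{CG}, building on \cite{CrG}, allow the origin in the field of values, provided that the skew-symmetric part is small. The analysis in \cite{SSR} treats two blocks, one of which is inverted exactly.

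Here we make no assumption on scaling, accuracy or diagonalizability. Let $\cA_k$ and $\cP_k$ be the leading principal submatrices formed by the blocks $0,\dots,k$, and let $\Lambda_k\subset(0,\infty)$ be the set of real eigenvalues of $\cP_k^{-1}\cA_k$. This set may be empty, so we define
\begin{equation}\label{three}
\lmin=\min(\Lambda_N\cup\{1\}),\qquad
\lmax=\max(\Lambda_N\cup\{1\}),\qquad
\theta=\min(\Lambda_0\cup\dots\cup\Lambda_{N-1}\cup\{1\}).
\end{equation}
Our main result, Theorem \ref{thm:main}, states that in the norm defined by the diagonal blocks of $\cP$ the GMRES residuals satisfy
\begin{equation}\label{main}
\frac{\|r_m\|}{\|r_0\|}\le
\left(\frac{(2\lmax)^N}{\theta}\right)^{C}
\exp\left(-\frac{c\,m}{16^{N}}\sqrt{\frac{\theta\,\min\{\theta,\lmin\}}{\lmax}}\right),
\end{equation}
with absolute constants $c,C>0$. No complex eigenvalue, eigenvector or matrix dimension appears. All three numbers in \eqref{three} are covered by the polynomial bounds of \cite{BBP}, which therefore become bounds on GMRES.

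We complement \eqref{main} in three directions.
\begin{itemize}
\item For fixed $N$, $\theta$ and $\lmax$, the real spectrum determines the worst-case iteration count from above and below, up to a factor of order $\log(2/\lmin)$, an additive term of order $\log(2/\varepsilon)$, and a constant factor in the tolerance $\varepsilon$ (Theorem \ref{thm:twosided}).
\item If the scaled blocks are bounded, the rate $\sqrt{\lmin/\lmax}$ holds up to constants in two situations, however small $\theta$ is. In the first, the blocks $N-1,N-3,\dots$ are well conditioned. In the second, which holds with high probability, the blocks are randomly oriented, have comparable sizes, and have only a small fraction of small singular values (Theorem \ref{thm:random}).
\item The square root in \eqref{main} cannot be improved, so the plain square-root law is false in the worst case. The factor $16^N$ cannot be replaced by a subexponential one (Theorems \ref{thm:sharp} and \ref{thm:exp}).
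\end{itemize}

The key step is an inertia argument, by which the real eigenvalues of the subproblems force a spectral gap on one side of the origin for the block-diagonally scaled matrix $\cA$. This gap keeps the complex eigenvalues of $\cP^{-1}\cA$ away from the origin, and makes the eigenvectors of all smaller real eigenvalues well conditioned. We also use three classical tools: Young's similarity for consistently ordered matrices \cite{Young}, the Bramble--Pasciak form \cite{BP88}, which is here allowed to be indefinite, and the idea of spectrum of positive type \cite{LMM}.

Section \ref{sec:prec} introduces the preconditioner and a related two-block problem. Section \ref{sec:real} derives the gap from the real eigenvalues. Section \ref{sec:complex} locates the complex eigenvalues and constructs a spectral set. The GMRES bounds are proved in Section \ref{sec:gmres}, and their sharpness in Section \ref{sec:sharp}. Section \ref{sec:conc} concludes.

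\section{Block-triangular preconditioner}
\label{sec:prec}

Let $\widehat S_0,\dots,\widehat S_N$ be any symmetric positive definite matrices of orders $n_0,\dots,n_N$, and set
\[
\cP=\begin{bmatrix}
\widehat S_0 & B_1^\top & & \\
 & -\widehat S_1 & \ddots & \\
 & & \ddots & B_N^\top\\
 & & & (-1)^N\widehat S_N
\end{bmatrix},\qquad
\cD=\diag(\widehat S_0,\dots,\widehat S_N).
\]
As in \cite{BBP}, we work with $E_k=\widehat S_k^{-1/2}A_k\widehat S_k^{-1/2}$ and $R_k=\widehat S_k^{-1/2}B_k\widehat S_{k-1}^{-1/2}$. Let $J=\diag((-1)^kI)$ and $E=\diag(E_k)$, and let $U$ be the matrix whose only non-zero blocks are $U_{k-1,k}=(-1)^{k-1}R_k^\top$. Then
\[
\cK:=J\cD^{-1/2}\cA\cD^{-1/2}=E+U-U^\top,\qquad
\cQ:=J\cD^{-1/2}\cP\cD^{-1/2}=I+U,
\]
and $\cT:=\cQ^{-1}\cK=\cD^{1/2}\cP^{-1}\cA\,\cD^{-1/2}$.

We consider left-preconditioned GMRES in the $\cD$-inner product, without restarts and in exact arithmetic. This is Euclidean GMRES for $\cT$, so the scaled residuals satisfy
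\[
\|r_m\|=\min_{p\in\Pi_m}\|p(\cT)r_0\|,
\]
where $\Pi_m$ is the set of real polynomials of degree at most $m$ with $p(0)=1$. Other variants are covered by Remark \ref{rem:norms}.

\medskip\noindent
\textbf{Notation}. Norms are Euclidean, and $\preceq$ is the order on symmetric matrices. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. For a compact set $\Gamma\subset\C$ we write $\mu_m(\Gamma)=\min_{p\in\Pi_m}\max_\Gamma|p|$, with $\mu_m(\emptyset)=0$. We also put
\[
b=\max\{16,\lmax\}.
\]

The eigenvalues of $\cT$ are the points at which
\[
\cF(\lambda)=\cK-\lambda\cQ=E-\lambda I+(1-\lambda)U-U^\top
\]
is singular. Block elimination on $\cF(\lambda)$ produces the pivots
\begin{equation}\label{pivots}
\Phi_0=E_0-\lambda I,\qquad \Phi_k=E_k-\lambda I+(1-\lambda)R_k\Phi_{k-1}^{-1}R_k^\top ,
\end{equation}
which, up to sign, are the matrix functions used in \cite[Sec.~4]{BBP}. They are positive definite for $\lambda\le0$. Hence every $\cA_k$ is invertible and $\Lambda_k\subset(0,\infty)$.

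We now collect the blocks $N,N-2,\dots$ of a vector $u$ in $x$, and the blocks $N-1,N-3,\dots$ in $y$. With respect to the splitting $u=(x,y)$, we write $\cK$ in block form and define $Q$ and $T$ by
\begin{equation}\label{twoblock}
\cK=\begin{bmatrix}X&R^\top\\-R&Y\end{bmatrix},\qquad
Q=\begin{bmatrix}I&R^\top\\0&I\end{bmatrix},\qquad
T=Q^{-1}\cK=\begin{bmatrix}X+R^\top R&R^\top(I-Y)\\-R&Y\end{bmatrix}.
\end{equation}
Here $X,Y\succeq0$. Let $F(\lambda)=\cK-\lambda Q$. The next lemma is Young's argument \cite{Young}.

\begin{Lemma}\label{lem:young}
There are integers $0\le d_k\le N$ such that
\begin{equation}\label{young}
\cF(\lambda)=\Delta^{-1}F(\lambda)\Delta,\qquad \Delta=\diag\big((1-\lambda)^{d_k}I\big),\qquad\lambda\ne1 .
\end{equation}
In particular, $\cT$ and $T$ have the same eigenvalues.
\end{Lemma}
\begin{proof}
Put $d_0=0$. For $k\ge1$, put $d_k=d_{k-1}+1$ if block $k$ belongs to $x$, and $d_k=d_{k-1}$ otherwise. In $F(\lambda)$, the factor $1-\lambda$ multiplies the off-diagonal blocks in the rows of $x$. When block $k$ belongs to $x$, the similarity moves this factor from position $(k,k-1)$ to position $(k-1,k)$. Otherwise the factor is already in position $(k-1,k)$ and stays there. This gives \eqref{young}. Since $\det\cQ=\det Q=1$, the characteristic polynomials agree.
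\end{proof}

\begin{Lemma}\label{lem:norms}
We have $\|X\|,\|Y\|\le b$ and $\|R\|^2\le2b$. Conversely, every real eigenvalue $\lambda>1$ satisfies $\lambda\le\|E\|+2\sqrt{\lambda-1}\,\max_k\|R_k\|$.
\end{Lemma}
\begin{proof}
For $\lambda>1$, the matrix $-F(\lambda)$ is similar to the symmetric matrix
\[
\begin{bmatrix}\lambda I-X&\sqrt{\lambda-1}\,R^\top\\ \sqrt{\lambda-1}\,R&\lambda I-Y\end{bmatrix}.
\]
This matrix is positive definite when $\lambda>\|E\|+\sqrt{\lambda-1}\,\|R\|$. As $\|R\|\le2\max_k\|R_k\|$, the second claim follows. The matrix is also non-singular for $\lambda>b$, so by continuity it is positive semi-definite at $\lambda=b$. Thus $X,Y\preceq bI$ and $\sqrt{b-1}\,\|R\|\le b$.
\end{proof}

\section{Real eigenvalues of the leading subproblems}
\label{sec:real}

\begin{Definition}\label{def:gaps}
Write the subproblem with blocks $0,\dots,k$ in the form \eqref{twoblock}, with block $k$ belonging to $x$. Then $\gamma_k$ (for $k\ge1$) and $\delta_k$ (for $k\ge0$) are the largest numbers in $(0,1]$ such that
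\[
Y+R(X+\gamma_kI)^{-1}R^\top\succeq\gamma_kI,\qquad
X+R^\top(Y+\delta_kI)^{-1}R\succeq\delta_kI .
\]
For $k=0$ the second condition reads $E_0\succeq\delta_0I$.
\end{Definition}

These numbers exist, because the invertibility of $\cA_k$ makes $Y+RR^\top$ and $X+R^\top R$ positive definite. Each inequality remains true when its parameter is decreased. Taking Schur complements shows that $\gamma_k$ and $\delta_k$ are the two spectral gaps of $\diag(\widehat S_0,\dots,\widehat S_k)^{-1}\cA_k$ on either side of the origin, truncated at $1$.

When a block is appended, one of the two gaps cannot shrink. For $k=1$ this is part of the bounds of Rusten and Winther \cite{RW}.

\begin{Lemma}\label{lem:append}
For $k\ge1$ we have $\gamma_k\ge\delta_{k-1}$.
\end{Lemma}
\begin{proof}
For $t>0$,
\[
y^\top R(X+tI)^{-1}R^\top y=\max_x\big\{2x^\top R^\top y-x^\top(X+tI)x\big\}.
\]
Restricting $x$ to vanish on block $k$ cannot increase the maximum. After adding $y^\top Yy$, the restricted expression with $t=\delta_{k-1}$ is the quadratic form that defines $\delta_{k-1}$. It is therefore at least $\delta_{k-1}\|y\|^2$.
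\end{proof}

The other gap can be much smaller only if there is a small real eigenvalue.

\begin{Lemma}\label{lem:inertia}
Let $k\ge1$ and $\ell_k=\min(\Lambda_k\cup\{1\})$. Then $\delta_k\ge\min\{\gamma_k/16,\ \ell_k/4\}$.
\end{Lemma}
\begin{proof}
All matrices refer to subproblem $k$, and $n_y$ is the order of $Y$. Put $\gamma=\gamma_k$, take $0<\ell<\min\{\gamma/4,\ell_k\}$, and put $\delta=\ell/4$. It suffices to show that $\delta_k\ge\delta$.

The symmetric matrix
\[
\Psi(\lambda)=\begin{bmatrix}I&0\\0&-I\end{bmatrix}F(\lambda)\begin{bmatrix}I&0\\0&(1-\lambda)^{-1}I\end{bmatrix}
=\begin{bmatrix}X-\lambda I&R^\top\\R&-(1-\lambda)^{-1}(Y-\lambda I)\end{bmatrix}
\]
is non-singular on $[0,\ell]$, so its inertia is constant there. The form $\Psi(0)$ is non-negative on the vectors $(x,0)$. Hence $\Psi(\ell)$ has at most $n_y$ negative eigenvalues.

Suppose that $\delta_k<\delta$. Then some real unit vector $\xi$ satisfies
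\begin{equation}\label{xi}
\xi^\top X\xi+\xi^\top R^\top(Y+\delta I)^{-1}R\xi<\delta .
\end{equation}
For $t\in\R$ and $y\in\R^{n_y}$ put
\[
w=-(X+\gamma I)^{-1}R^\top y,\qquad v=(t\xi+w,\ y),\qquad \nu=\big(w^\top(X+\gamma I)w+y^\top Yy\big)^{1/2}.
\]
By Definition \ref{def:gaps}, $\nu^2\ge\gamma\|y\|^2$. Using $y^\top Rw=-w^\top(X+\gamma I)w$ and $\xi^\top X\xi<\delta$, we obtain
\[
v^\top\Psi(\ell)v\le\delta t^2+2t\big(\xi^\top Xw+y^\top R\xi\big)-\nu^2+\frac{\ell}{1-\ell}\|y\|^2-\gamma\|w\|^2-\ell\|t\xi+w\|^2 .
\]
Since $\ell\le\gamma/4\le1/4$, we have
\[
\frac{\ell}{1-\ell}\|y\|^2\le\frac{\nu^2}{3},\qquad
\gamma\|w\|^2+\ell\|t\xi+w\|^2\ge\frac{\gamma\ell}{\gamma+\ell}\,t^2\ge\frac{16}{5}\,\delta t^2 .
\]
The Cauchy--Schwarz inequality, \eqref{xi} and $\delta\le\gamma/16$ give
\[
|\xi^\top Xw+y^\top R\xi|^2\le\delta\big(w^\top Xw+y^\top(Y+\delta I)y\big)\le\tfrac{17}{16}\,\delta\nu^2 .
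\]
Altogether,
\[
v^\top\Psi(\ell)v\le-\tfrac{11}{5}\,\delta t^2+2\sqrt{\tfrac{17}{16}\delta}\;|t|\,\nu-\tfrac23\nu^2 .
\]
As $\frac{17}{16}<\frac{11}{5}\cdot\frac23$, the right-hand side is negative unless $t=0$ and $y=0$. So $\Psi(\ell)$ is negative definite on a space of dimension $n_y+1$, a contradiction.
\end{proof}

\begin{Theorem}\label{thm:gap}
We have $\gamma_N\ge16^{1-N}\theta$.
\end{Theorem}
\begin{proof}
First, $\delta_0=\min(\Lambda_0\cup\{1\})\ge\theta$. For $1\le k\le N-1$, Lemmas \ref{lem:append} and \ref{lem:inertia} give $\delta_k\ge\min\{\delta_{k-1}/16,\theta/4\}$. Hence $\gamma_N\ge\delta_{N-1}\ge16^{1-N}\theta$.
\end{proof}

\section{Complex eigenvalues and a spectral set}
\label{sec:complex}

We return to the full problem. In this section and the next, $\gamma$ is any number in $(0,\gamma_N]$. By Theorem \ref{thm:gap}, the choice $\gamma=16^{1-N}\theta$ is always allowed. We set
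\[
\rho=\gamma/24,\qquad \Omega=\{\lambda\in\C:\ |\lambda-2|\le2,\ |\lambda|\ge\rho\}.
\]
The letter $M$ denotes a bound of the form $(b/\gamma)^C$, and may change from line to line.

Let $H=\diag(I,\,Y-I)$ and $[u,v]=v^*Hu$. This form may be indefinite or degenerate. By \eqref{twoblock} the matrix $HT$ is symmetric, that is, $[Tu,v]=[u,Tv]$. Lemma \ref{lem:norms} gives $\|H\|\le b$ and $\|T\|\le M$.

\begin{Lemma}\label{lem:energy}
Let $u=(x,y)$ be a complex vector, and let $u'=(x',y')=u-Tu$. With $\chi(\lambda)=6(1-\lambda)^2-8\lambda(1-\lambda)/\gamma$, we have
\begin{align}
\|x\|^2&\le\|y\|^2+[u,u],\label{e1}\\
\|y'\|^2&\le\|y\|^2+[Tu,u],\label{e2}\\
\|u\|^2&\le[\chi(T)u,u]+\frac{\|Tu\|^2}{16\rho^2}.\label{e3}
\end{align}
\end{Lemma}
\begin{proof}
The equation $Q(u-u')=\cK u$ reads
\[
y'=Rx+(I-Y)y,\qquad h:=x-x'=Xx+R^\top y' .
\]
Consequently
\[
[u,u]=\|x\|^2-\|y\|^2+y^*Yy,\qquad [u,u']=\|x\|^2-x^*Xx-\|y'\|^2 .
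\]
The first identity gives \eqref{e1}, and the difference of the two gives \eqref{e2}. Applying the first identity to $u'$ and subtracting the second, we also find
\[
x^*Xx+y'^*Yy'=-[Tu,u']+\|x\|^2-\|x'\|^2 .
\]
Next, $R^\top y'=h-Xx$, so
\[
y'^*R(X+\gamma I)^{-1}R^\top y'=\max_w\big\{2\re\big(w^*(h-Xx)\big)-w^*Xw-\gamma\|w\|^2\big\}\le x^*Xx+\frac{\|h\|^2}{\gamma}.
\]
Moreover $\|x\|^2-\|x'\|^2=2\re(h^*x')+\|h\|^2\le\frac\gamma2\|x'\|^2+\frac3\gamma\|h\|^2$, and $\|h\|\le\|Tu\|$. Since $\gamma\le\gamma_N$, Definition \ref{def:gaps} now yields
\[
\gamma\|y'\|^2\le-[Tu,u']+\frac\gamma2\|x'\|^2+\frac4\gamma\|Tu\|^2 .
\]
We use \eqref{e1} for $u'$ twice, first to eliminate $\|x'\|^2$ here and then to bound $\|u'\|^2$. This gives
\[
\|u'\|^2\le2\|y'\|^2+[u',u']\le3[u',u']-\frac4\gamma[Tu,u']+\frac{16}{\gamma^2}\|Tu\|^2 .
\]
Finally $\|u\|^2\le2\|u'\|^2+2\|Tu\|^2$ and $34/\gamma^2\le1/(16\rho^2)$, which proves \eqref{e3}.
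\end{proof}

The upper bound in the next theorem is due to \cite{BBP}, with strict inequality. What we need in addition is the lower bound.

\begin{Theorem}\label{thm:complex}
Every complex eigenvalue of $\cP^{-1}\cA$ satisfies $|\lambda-1|\le1$ and $|\lambda|>2\rho$. In particular, $|\lambda|>16^{-N}\theta$.
\end{Theorem}
\begin{proof}
Let $Tu=\lambda u$ with $u\ne0$. Since $[Tu,u]=\lambda[u,u]$ is real, $[u,u]=0$. Then \eqref{e1} gives $y\ne0$, \eqref{e2} gives $|1-\lambda|\le1$, and \eqref{e3} gives $|\lambda|\ge4\rho$. For the last claim take $\gamma=16^{1-N}\theta$.
\end{proof}

The same argument applies to approximate eigenvectors.

\begin{Lemma}\label{lem:resolvent}
Let $\lambda\notin\R$ and $|\lambda|\le5$. If $|\lambda|\le2\rho$ or $|1-\lambda|^2\ge1+\rho^2/2$, then $\|(\lambda I-T)^{-1}\|\le M/|\im\lambda|$.
\end{Lemma}
\begin{proof}
Let $\|u\|=1$, $f=Tu-\lambda u$ and $\eta=\|f\|/|\im\lambda|$. We must show that $1\le M\eta$, so we may assume $\eta\le1$. We write $O(\eta)$ for quantities bounded in norm by $M\eta$. Thus $Tu=\lambda u+O(\eta)$.

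Since $[Tu,u]$ is real, $(\im\lambda)[u,u]=-\im[f,u]$. Hence $[u,u]$ is $O(\eta)$, and so are $[Tu,u]$ and $[\chi(T)u,u]$. If $|\lambda|\le2\rho$, then \eqref{e3} gives $1\le\frac14+O(\eta)$. In the other case we use $y'=(1-\lambda)y+O(\eta)$ in \eqref{e2} to get $\frac12\rho^2\|y\|^2\le O(\eta)$. Then \eqref{e1} gives $1=\|x\|^2+\|y\|^2=O(\eta)$.
\end{proof}

\begin{Lemma}\label{lem:positive}
Let $\cV$ be the span of the eigenvectors of $T$ with eigenvalues in $(0,2\rho]\cup[3,\infty)$. Then $\|u\|^2\le11\,[u,u]$ for all $u\in\cV$.
\end{Lemma}
\begin{proof}
Eigenvectors for distinct real eigenvalues are $H$-orthogonal. Write $\cV=\cV_0\oplus\cV_\infty$ according to the two intervals.

On $(0,2\rho]$ we have $0<\chi\le6$. For an eigenvector $u\in\cV_0$, inequality \eqref{e3} gives $\frac34\|u\|^2\le\chi(\lambda)[u,u]$. Hence $[\cdot,\cdot]$ is an inner product on $\cV_0$, in which $T$ is self-adjoint with spectrum in $(0,2\rho]$. Let $\kappa$ be the least constant such that $\|u\|^2\le\kappa[u,u]$ on $\cV_0$. Then $\|Tu\|^2\le\kappa[Tu,Tu]\le4\rho^2\kappa[u,u]$, and \eqref{e3} gives $\kappa\le6+\kappa/4$. So $\kappa\le8$.

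Now let $u=\sum_iu_i\in\cV_\infty$, where the $u_i$ are eigenvectors for distinct $\lambda_i\ge3$. The vectors $u^{(j)}=\sum_i(1-\lambda_i)^{-j}u_i$ tend to zero and satisfy $(I-T)u^{(j)}=u^{(j-1)}$. Summing \eqref{e2} for $u^{(1)},u^{(2)},\dots$ gives
\[
\|y\|^2\le\sum_i\sum_{j\ge1}\frac{\lambda_i[u_i,u_i]}{(\lambda_i-1)^{2j}}=\sum_i\frac{[u_i,u_i]}{\lambda_i-2}.
\]
By \eqref{e1}, $\|u\|^2\le\sum_i\big(1+\frac{2}{\lambda_i-2}\big)[u_i,u_i]$. The case of a single term shows that $[u_i,u_i]>0$. Hence $\|u\|^2\le3[u,u]$ on $\cV_\infty$.

The claim follows from the triangle and Cauchy--Schwarz inequalities, since $8+3=11$.
\end{proof}

\begin{Theorem}\label{thm:spectral}
There is an absolute constant $C_0\ge1$ such that, for every complex polynomial $p$,
\begin{equation}\label{spectral}
\|p(\cT)\|\le K\max_{\Omega\cup\Lambda_N}|p|,\qquad K:=(b^N/\gamma)^{C_0}.
\end{equation}
\end{Theorem}
\begin{proof}
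Assume $|p|\le1$ on $\Omega\cup\Lambda_N$. The first two steps show that $\|p(T)\|\le M$.

\emph{Step 1: splitting the space.} Let $\cW=\{w:[w,v]=0\text{ for all }v\in\cV\}$. This subspace is invariant under $T$. It is complementary to $\cV$, because the form is definite on $\cV$. If $u=v+w$ with $v\in\cV$ and $w\in\cW$, then Lemma \ref{lem:positive} gives $\|v\|^2\le11[v,v]=11[u,v]\le11b\|u\|\|v\|$. So both projections have norm at most $M$. Expanding $v$ in $H$-orthogonal eigenvectors, we obtain
\[
\|p(T)v\|^2\le11\,[p(T)v,p(T)v]\le11\,[v,v]\le11b\,\|v\|^2 .
\]

\emph{Step 2: the restriction $T_\cW$ of $T$ to $\cW$.} Its real eigenvalues lie in $(2\rho,3)$, since $\cV\cap\cW=\{0\}$. By Theorem \ref{thm:complex}, its spectrum lies in the interior of $\Omega$ and avoids the two discs $|\lambda-t|\le\tau$ with $(t,\tau)=(\rho,\rho)$ and $(t,\tau)=(4,1)$.

Let $G(\lambda)=(\lambda I-T_\cW)^{-1}$. Lemma \ref{lem:resolvent} applies at the non-real boundary points of both discs, and there $|1-(\lambda-t)^2/\tau^2|=2|\im\lambda|/\tau$. The maximum principle for $(1-(\lambda-t)^2/\tau^2)G(\lambda)$ gives $\|G(\rho)\|,\|G(4)\|\le M$.

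Lemma \ref{lem:resolvent} also applies at the non-real points of $\partial\Omega$, because $|\lambda-2|=2$ implies $|1-\lambda|^2=1+|\lambda|^2/2$. On the inner arc of $\partial\Omega$ we have $|\lambda-\rho|\le\sqrt2\,|\im\lambda|$ and $|\lambda-4|\le4$. On the outer arc we have $|\lambda-\rho|\le2|\lambda|$ and $|\lambda||\lambda-4|=4|\im\lambda|$. So $|\lambda-\rho||\lambda-4|\le8|\im\lambda|$ on $\partial\Omega$, and
\[
p(T_\cW)=G(\rho)G(4)\,\frac1{2\pi\mathrm i}\oint_{\partial\Omega}p(\lambda)(\lambda-\rho)(\lambda-4)G(\lambda)\,d\lambda
\]
has norm at most $M$. Together with Step 1, this gives $\|p(T)\|\le M$.

\emph{Step 3: from $T$ to $\cT$.} On a large circle,
\[
p(\cT)\cQ^{-1}=-\frac1{2\pi\mathrm i}\oint p(\lambda)\cF(\lambda)^{-1}d\lambda,
\]
and the same formula links $T$, $Q$ and $F$. By \eqref{young}, the $(k,l)$ block of $\cF^{-1}$ is $(1-\lambda)^{d_l-d_k}$ times that of $F^{-1}$. Let $p_{kl}$ be the polynomial part of $(1-\lambda)^{d_l-d_k}p(\lambda)$. The remainder and $F(\lambda)^{-1}$ are both $O(1/\lambda)$ at infinity, so their product integrates to zero. Hence $p(\cT)\cQ^{-1}$ and $p_{kl}(T)Q^{-1}$ have the same $(k,l)$ block.

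The polynomial $p_{kl}$ arises from $p$ by at most $N$ operations of the form $f\mapsto(1-\lambda)f$ or $f\mapsto(f-f(1))/(1-\lambda)$. The first multiplies the maximum on $\Omega\cup\Lambda_N$ by at most $b$. The second multiplies it by at most $4$, by the maximum principle on the disc $|\lambda-1|\le\frac12$, which lies in $\Omega$. As $\|Q^{-1}\|,\|\cQ\|\le b$, we conclude that $\|p(\cT)\|\le(N+1)^2b^{N+2}M$.
\end{proof}

It is noted in \cite{BBP} that no estimate was available for the conditioning of the eigenvectors. Theorem \ref{thm:spectral} provides one for the small and the large eigenvalues, independently of their number and spacing.

\begin{Corollary}\label{cor:riesz}
Let $\Lambda'=\Lambda_N\setminus[\rho,4]$, and let $u_i$ be eigenvectors of $\cT$ for distinct eigenvalues in $\Lambda'$. Then
\[
K^{-2}\sum_i\|u_i\|^2\le\Big\|\sum_iu_i\Big\|^2\le K^2\sum_i\|u_i\|^2 .
\]
\end{Corollary}
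\begin{proof}
The set $\Omega\cup\Lambda_N=\Omega\cup\Lambda'$ has connected complement. By Runge's theorem, a function equal to $0$ on $\Omega$ and to arbitrary signs on $\Lambda'$ is a uniform limit of polynomials on this set. By \eqref{spectral}, changing signs in $\sum_i\pm u_i$ changes the norm by a factor of at most $K$. The mean of $\|\sum_i\pm u_i\|^2$ over all signs is $\sum_i\|u_i\|^2$.
\end{proof}

\section{Bounds for the GMRES residual}
\label{sec:gmres}

We first construct a polynomial that damps $\Omega$ without amplifying any real eigenvalue.

\begin{Lemma}\label{lem:poly}
There is a real polynomial $q$ of degree at most $\omega:=180\sqrt b/\rho$, with $q(0)=1$, such that
\[
|q|\le\tfrac14\ \text{ on }\Omega,\qquad 0\le q(\lambda)\le1-\frac{\min\{\lambda,\rho\}}{4\rho}\ \text{ on }[0,b].
\]
\end{Lemma}
\begin{proof}
Let $d=\lfloor\sqrt b/2\rfloor\ge2$. With $\lambda=b\sin^2\varphi$, the normalized Fej\'er kernel is the polynomial
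\[
w(\lambda)=\left(\frac{\sin d\varphi}{d\sin\varphi}\right)^2=\prod_{i=1}^{d-1}\Big(1-\frac\lambda{t_i}\Big),\qquad t_i=b\sin^2\frac{i\pi}{d}\ge t_1\ge\frac{4b}{d^2}\ge16 .
\]
The number $\sigma=\sum_it_i^{-1}=(d^2-1)/(3b)$ lies in $[\frac1{36},\frac1{12}]$. On the disc $|\lambda-2|\le2$, each factor of $w$ has modulus at most $1$, and
\[
|w(\lambda)-1+\sigma\lambda|\le e^{\sigma|\lambda|}-1-\sigma|\lambda|\le\sigma|\lambda|/5 .
\]
So $|w|\le1$ and $|1-w|\ge|\lambda|/45$ on this disc. Furthermore, $w$ decreases on $[0,t_1]$, and $w\le b/(d^2\lambda)\le\frac14$ on $[t_1,b]$. Hence $0\le w\le1-\min\{\lambda,\rho\}/45$ on $[0,b]$.

Let $n=\lceil360/\rho\rceil$ and $q=(1+w+\dots+w^{n-1})/n$. The degree of $q$ is $(n-1)(d-1)\le\omega$. On $\Omega$ we have $|q|\le2/(n|1-w|)\le\frac14$. For $\lambda\in[0,b]$, put $t=\min\{\lambda,\rho\}/\rho$. If $i\ge(n-1)/2$, then $w^i\le e^{-i\rho t/45}\le e^{-t}\le1-t/2$. This covers at least half of the terms, so $0\le q\le1-t/4$.
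\end{proof}

\subsection{Extremal real eigenvalues}

\begin{Theorem}\label{thm:main}
For every system \eqref{system}, all symmetric positive definite $\widehat S_k$, every $\gamma\in(0,\gamma_N]$ and every initial residual,
\begin{equation}\label{gapbound}
\|r_m\|\le4K\exp\left(-c\,m\sqrt{\frac{\gamma\min\{\gamma,\lmin\}}{\lmax}}\right)\|r_0\|,\qquad m\ge0,
\end{equation}
with $K$ as in \eqref{spectral}. In particular, \eqref{main} holds.
\end{Theorem}
\begin{proof}
Let $\alpha=\min\{\lmin,\rho\}/(4\rho)\le\frac14$, and let $\Ch_j$ be the Chebyshev polynomial of degree $j=\lfloor m/(2\omega)\rfloor$. Define
\[
p=q^j\,\frac{\Ch_j\big(q/(1-\alpha)\big)}{\Ch_j\big(1/(1-\alpha)\big)}\in\Pi_m .
\]
On $\Lambda_N$ we have $0\le q\le1-\alpha$. On $\Omega$ we have $|q|\le\frac14$, and the three-term recurrence gives $|\Ch_j(z)|\le2^j$ for $|z|\le\frac13$. Thus $|q^j\Ch_j(q/(1-\alpha))|\le1$ on both sets. Since $\cosh\sqrt\alpha\le1/(1-\alpha)$,
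\[
\max_{\Omega\cup\Lambda_N}|p|\le2e^{-j\sqrt\alpha}\le4\exp\Big(-\frac{m\sqrt\alpha}{2\omega}\Big)
=4\exp\left(-\frac m{720}\sqrt{\frac{\rho\min\{\rho,\lmin\}}{b}}\right).
\]
Now \eqref{gapbound} follows from Theorem \ref{thm:spectral}, because $\rho=\gamma/24$ and $b\le16\lmax$. The choice $\gamma=16^{1-N}\theta$ gives \eqref{main}.
\end{proof}

\begin{Remark}\label{rem:norms}
For right preconditioning in the $\cD^{-1}$-inner product, the relevant matrix is $J\cQ\cT\cQ^{-1}J$. As $\|\cQ\|\|\cQ^{-1}\|\le b^{N+1}$, the bounds \eqref{main} and \eqref{gapbound} hold with larger absolute constants in the prefactor. For left or right preconditioning in the Euclidean inner product of the original variables, the prefactor is further multiplied by $(\|\cD\|\|\cD^{-1}\|)^{1/2}$. The rate is unchanged.
\end{Remark}

\begin{Remark}
Theorem 2 of \cite{BBP}, applied to subproblem $k$, encloses $\Lambda_k$ in a set $\mathcal I_{\le k+1}$ computed from the extremal eigenvalues of the matrices $E_j$ and $R_jR_j^\top$. These sets increase with $k$. Hence, after adjoining $1$, the left end of $\mathcal I_{\le N}$ bounds $\theta$, and the two ends of $\mathcal I_{\le N+1}$ bound $\lmin$ and $\lmax$.
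\end{Remark}

\subsection{Distribution of the real eigenvalues}

Let $m(\varepsilon)$ be the least $m$ such that $\|r_m\|\le\varepsilon\|r_0\|$ for every real $r_0$. Let $m_\R(\varepsilon)$ be the least $m$ with $\mu_m(\Lambda')\le\varepsilon$, where $\Lambda'=\Lambda_N\setminus[\rho,4]$. The latter is the worst-case MINRES iteration count for a symmetric positive definite matrix with spectrum $\Lambda'$.

We use the following standard consequence of the minimax theorem; see also \cite{GG}. For a finite set $\Gamma=\{\lambda_i\}\subset\C$ and a given $m$, there are weights $\pi_i\ge0$ with sum $1$ such that
\begin{equation}\label{minimax}
\sum_i\pi_i|p(\lambda_i)|^2\ge\mu_m(\Gamma)^2\qquad\text{for all }p\in\Pi_m .
\end{equation}

\begin{Theorem}\label{thm:twosided}
In the setting of Theorem \ref{thm:main}, for $0<\varepsilon<1$,
\[
m_\R(K^2\varepsilon)\ \le\ m(\varepsilon)\ \le\ \frac{C\sqrt{\lmax}}{\gamma}\left(m_\R(\varepsilon/K)\log\frac5{\lmin}+\log\frac K\varepsilon\right).
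\]
\end{Theorem}
\begin{proof}
For the lower bound we may assume $\Lambda'\ne\emptyset$. Take the weights in \eqref{minimax} for $\Gamma=\Lambda'$ and $m=m(\varepsilon)$. Let $r_0=\sum_i\sqrt{\pi_i}\,u_i$, with real unit eigenvectors $u_i$. By Corollary \ref{cor:riesz}, $\|r_0\|\le K$ and $\|r_m\|\ge\mu_m(\Lambda')/K$. So $\mu_m(\Lambda')\le K^2\varepsilon$.

For the upper bound let $k=m_\R(\varepsilon/K)$, and let $p$ attain $\mu_k(\Lambda')$. Either $k=|\Lambda'|$ and $p$ vanishes on $\Lambda'$, or $p$ alternates in sign at $k+1$ points of $\Lambda'$. In both cases its roots lie in $[\lmin,\infty)$, so $|p|\le(5/\lmin)^k$ on $\Omega$. Let $j$ be the least integer with $4^{-j}(5/\lmin)^k\le\varepsilon/K$. Then $|pq^j|\le\varepsilon/K$ on $\Omega\cup\Lambda_N$, and Theorem \ref{thm:spectral} gives $m(\varepsilon)\le k+j\omega$.
\end{proof}

\subsection{The square-root law}

The gap $\gamma_N$ can be much larger than $\theta$, and we now give two situations in which it stays bounded below. It is convenient to put $R_0=E_0^{1/2}$. Multiplying $R_k$ on the right by an orthogonal matrix leaves $R_kR_k^\top$ unchanged, so it preserves all the spectral indicators used in \cite{BBP}.

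\begin{Theorem}\label{thm:random}
Let $\beta\ge1$, and assume $\|E_k\|\le\beta$ and $\|R_k\|^2\le\beta$ for all $k$. There are constants $c_*,C_*>0$, depending only on $N$ and $\beta$, such that the bound
\begin{equation}\label{law}
\|r_m\|\le C_*\exp\big(-c_*m\sqrt{\lmin/\lmax}\big)\|r_0\|\qquad\text{for all }m\text{ and }r_0
\end{equation}
holds in the following two situations.
\begin{itemize}
\item[(a)] It holds if $R_kR_k^\top\succeq\beta^{-1}I$ for $k=N-1,N-3,\dots$.
\item[(b)] Suppose that $n_0\le\beta n_N$, and that each $R_kR_k^\top$, $0\le k\le N$, has at most $n_N/(8N)$ eigenvalues below $\beta^{-1}$. These may be arbitrarily small. For $k\ge1$ replace $R_k$ by $R_kO_k$, where the $O_k$ are independent, uniformly distributed orthogonal matrices. Then \eqref{law} holds for the resulting problem with probability at least $1-2Ne^{-n_N/32}$.
\end{itemize}
\end{Theorem}
\begin{proof}
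In this proof, $\lesssim$ hides constants depending only on $N$ and $\beta$, and in case (b) the matrices $R_k$ include their random factors. Lemma \ref{lem:norms} gives $\lmax\le6\beta$. By \eqref{gapbound}, it suffices to prove $\gamma_N\gtrsim1$.

For $1\le j\le N$ and $y=(y_{j-1},y_{j-3},\dots)$ with $y_i\in\R^{n_i}$, define
\[
L_jy=\big(R_i^\top y_i+R_{i-1}y_{i-2}\big)_{i=j-1,j-3,\dots},\qquad |y|_j^2=\|L_jy\|^2+\|R_jy_{j-1}\|^2,
\]
where terms containing a negative index are omitted. For $0<t\le1$,
\[
y^\top\big(Y+R(X+tI)^{-1}R^\top\big)y\ge\frac{y^\top Yy+\|R^\top y\|^2}{\beta+1}\ge\frac{|y|_N^2}{\beta+1}.
\]
It therefore suffices to prove $\|y\|\lesssim|y|_N$.

Suppose that each $y_i$ lies in the span of the eigenvectors of $R_iR_i^\top$ with eigenvalues at least $\beta^{-1}$. Then $\|y_i\|\le\sqrt\beta\,\|L_jy\|+\beta\|y_{i-2}\|$. Hence $\|y\|\le C_1\|L_jy\|$, with $C_1$ depending only on $N$ and $\beta$. Taking $j=N$ proves (a).

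In case (b), the last inequality holds on a subspace of codimension at most $n_N/8$. So the span $Z_j$ of the eigenvectors of $L_j^\top L_j$ with eigenvalues below $C_1^{-2}$ has dimension at most $n_N/8$. Let $Z_j'$ be its image under $y\mapsto y_{j-1}$, and let $d=\dim Z'_j$. This space depends only on $O_1,\dots,O_{j-1}$. Conditionally on these matrices, $O_jZ_j'$ is distributed as the range of an $n_{j-1}\times d$ standard Gaussian matrix $\Xi$.

Let $P$ be the orthogonal projection onto the right singular vectors of the unrotated $R_j$ with singular values at least $\beta^{-1/2}$. Its rank is at least $7n_N/8$. For an $n\times d$ standard Gaussian matrix with $n\ge d\ge1$, each of the events $\sigma_{\min}<\sqrt n-\sqrt d-t$ and $\sigma_{\max}>\sqrt n+\sqrt d+t$ has probability at most $e^{-t^2/2}$ \cite[Thm.~II.13]{DS}. We take $t=\sqrt{n_N}/4$. Except with probability $2e^{-n_N/32}$, this gives $\sigma_{\min}(P\Xi)\ge\sqrt{n_N}/4$ and $\|\Xi\|\le2\sqrt{\beta n_N}$, and therefore
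\begin{equation}\label{transversal}
\|R_jv\|\ge\|v\|/(8\beta)\qquad\text{for all }v\in Z_j' .
\end{equation}
For $d=0$ this inequality is trivial.

Assume \eqref{transversal} for all $j$. We prove $\|y\|\lesssim|y|_j$ by induction on $j$. Write $y=z+z^\perp$, with $z\in Z_j$ and $z^\perp$ orthogonal to $Z_j$. Then
\[
\|z^\perp\|\le C_1\|L_jy\|,\qquad \|z_{j-1}\|\le8\beta\big(\|R_jy_{j-1}\|+\sqrt\beta\,\|z^\perp\|\big).
\]
So $\|y_{j-1}\|\lesssim|y|_j$, which settles $j\le2$. For $j\ge3$, the vector $\widehat y=(y_{j-3},y_{j-5},\dots)$ satisfies $|\widehat y|_{j-2}\le|y|_j+\sqrt\beta\,\|y_{j-1}\|$. The inductive hypothesis then gives $\|\widehat y\|\lesssim|y|_j$.
\end{proof}

\section{Sharpness of the bounds}
\label{sec:sharp}

In the examples below all $\widehat S_k=I$, so the $\cD$-norm is the Euclidean norm. We build them as blockwise direct sums, regarding a problem with fewer than $N+1$ blocks as having empty trailing blocks. Such a sum satisfies our standing assumptions if at least one summand has all $N+1$ blocks. Each of its sets $\Lambda_k$ is the union of those of the summands. Further summands may be added without affecting GMRES, by giving them zero initial residual.

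\begin{Lemma}\label{lem:sum}
Let $\Gamma\subset\C$ be an infinite compact set, each point of which is a limit of eigenvalues of problems from a given family. For every $m$ there are a finite direct sum of problems from this family and a real $r_0\ne0$ such that $\|r_m\|\ge\frac12\mu_m(\Gamma)\|r_0\|$.
\end{Lemma}
\begin{proof}
The polynomials of degree at most $m$ with $\max_\Gamma|p|=1$ form a compact set, so they are equicontinuous near $\Gamma$. Hence there is a finite set $\Gamma'=\{\lambda_i\}$ of eigenvalues with $\mu_m(\Gamma')\ge\frac12\mu_m(\Gamma)$. Choose weights for $\Gamma'$ as in \eqref{minimax}, and unit eigenvectors $u_i$. Take two copies of the $i$-th problem, with initial residuals $\sqrt{\pi_i}\re u_i$ and $\sqrt{\pi_i}\im u_i$. For the direct sum, $\|r_0\|=1$ and $\|p(\cT)r_0\|^2=\sum_i\pi_i|p(\lambda_i)|^2$ for every real polynomial $p$.
\end{proof}

We also need the Bernstein--Walsh inequality $\mu_m(\Gamma)\ge e^{-mg(0)}$, where $g$ is the Green's function of the exterior of $\Gamma$ with pole at infinity; see \cite{DTT}. For a real interval of length $l$, the value of $g$ at a real point at distance $d$ from the interval is $2\operatorname{arsinh}\sqrt{d/l}\le2\sqrt{d/l}$.

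\subsection{Dependence on the three eigenvalues}

\begin{Theorem}\label{thm:sharp}
Let $N\ge1$ and $m\ge1$, and prescribe values $\theta\in(0,\frac12]$, $\lmin\in(0,1]$ and $\lmax\ge2$. There are a problem with these values and with $A_1=\dots=A_N=0$, and a real $r_0\neq0$, such that
\[
\|r_m\|\ge\frac12\exp\left(-2m\sqrt{\frac{\theta\min\{\theta,\lmin\}}{\lmax}}\right)\|r_0\| .
\]
\end{Theorem}
\begin{proof}
Put $\tau=\sqrt{1-\theta}$ and $\Gamma=\{|\lambda-1|\le\tau\}\cup[\lmin,\lmax]$. We use two kinds of problems with scalar blocks.

For $t\in[\lmin,\lmax]$, take $E_0=1$, $R_1=\dots=R_{N-1}=1$ and $R_N=\sqrt t$. The pivots \eqref{pivots} are $1-\lambda,\dots,1-\lambda,\,t-\lambda$. So $\Lambda_k=\{1\}$ for $k<N$, and $\Lambda_N=\{1,t\}$.

For non-real $z$ with $|z-1|\le\tau$, take two blocks with $E_0=1-|1-z|^2\ge\theta$ and $R_1=|z|$. The characteristic polynomial is $\lambda^2-(E_0+R_1^2)\lambda+R_1^2=(\lambda-z)(\lambda-\bar z)$.

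We apply Lemma \ref{lem:sum} to this family and to $\Gamma$. After adding summands with $t=\lmin$, $t=\lmax$ and $|z-1|=\tau$, the three prescribed values are attained exactly.

It remains to bound $g(0)$. With $\zeta=(1-\lambda)/\tau$, the function $\zeta+1/\zeta$ maps the exterior of $\Gamma$ conformally onto the exterior of a real interval of length $l\ge(\lmax-1)/\tau+2\ge\lmax/\tau$. The right end of this interval is the image of $\zeta_1=\max\{1,(1-\lmin)/\tau\}$. On $[\zeta_1,1/\tau]$, the derivative of $\zeta+1/\zeta$ is at most $1-\tau^2=\theta$. So the distance from the image of $\lambda=0$ to the interval is
\[
d\le\theta\,(1/\tau-\zeta_1)=\frac{\theta\min\{1-\tau,\lmin\}}{\tau}\le\frac{\theta\min\{\theta,\lmin\}}{\tau}.
\]
The claim follows from $g(0)\le2\sqrt{d/l}$.
\end{proof}

For $\theta=\lmin$, GMRES can therefore need a number of steps of order $\sqrt{\lmax}/\lmin$. This exceeds $\sqrt{\lmax/\lmin}$ by an unbounded factor.

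\subsection{Dependence on the number of blocks}

\begin{Theorem}\label{thm:exp}
Let $N\ge2$ and $m\ge1$. There are a problem with $\Lambda_0,\dots,\Lambda_N\subset(\frac14,5]$, and a real $r_0\neq0$, such that
\[
\|r_m\|\ge\tfrac12\exp\big(-4m\,(2/3)^{N/4}\big)\|r_0\| .
\]
Moreover, the problem may be chosen to have a complex eigenvalue of modulus at most $(2/3)^{N/2}$.
\end{Theorem}
\begin{proof}
The idea is to use many nearly real pairs of eigenvalues at one level to remove the small real zeros of the pivots at the following levels.

A \emph{tree of depth $0$} is a scalar block $E_0=e\in(0,1]$, with pivot $s=e-\lambda$. A \emph{tree of depth $k$} is a direct sum of one or more trees of depth $k-1$, with pivots $s_i$, followed by a scalar block with $E_k=e\in[0,1]$ and $R_k=[\sqrt{t_1},\sqrt{t_2},\dots]$. We require $t_i>0$ and $\sum_it_i\le1$. By \eqref{pivots}, its pivot is
\[
s(\lambda)=e-\lambda+(1-\lambda)\sum_i\frac{t_i}{s_i(\lambda)} .
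\]
Trees satisfy our standing assumptions, since each $R_jR_j^\top$ is diagonal with entries in $(0,1]$. By Lemma \ref{lem:norms}, their real eigenvalues are at most $5$. Every zero of $s$ is an eigenvalue, because $\det\cF$ is $s$ times a polynomial.

We call a tree \emph{admissible} if its pivot and those of all its subtrees are positive on $[0,\frac14]$. All its sets $\Lambda_j$ then lie in $(\frac14,5]$. The scalar chain with $E_0=1$, and $E_j=0$, $R_j=1$ for $j\ge1$, is admissible for every depth and has pivot $1-\lambda$.

For $0<a\le\frac14$ put $e_a=2a-a^2\ge7a/4$ and
\[
f_a(\lambda)=-\lambda+\frac{(1-\lambda)a^2}{e_a-\lambda}=\frac{(\lambda-a)^2}{e_a-\lambda},\qquad D_a=\{\lambda\in\C:|\lambda|\le5a/4\}.
\]
We consider two properties.
\begin{itemize}
\item $\mathsf A(k,a)$: on $D_a$, the function $f_a$ is a uniform limit of pivots of admissible trees of depth $k$.
\item $\mathsf B(k,w)$: for all $\eta>0$ and $0<w'<w$, there are admissible trees of depth $k$ and weights $t_i>0$ with $\sum_it_i\le\eta$, such that $W=(1-\lambda)\sum_it_i/s_i$ satisfies $W\ge1$ on $[w,\frac14]$ and $|W|\le\eta$ on the disc $|\lambda|\le w'$.
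\end{itemize}
Any such $W$ is positive on $[0,\frac14]$. If $w>\frac14$, the interval $[w,\frac14]$ is empty, and $\mathsf B(k,w)$ holds for all $k\ge0$: take the scalar chain with weight $\eta$.

\emph{Step 1. If $w\le\frac14$ and $\mathsf A(k,a)$ holds for all $a\in[w,\frac14]$, then $\mathsf B(k,w)$ holds.}
For small $h>0$, choose at most $1/h$ points $a_i\in[w,\frac14]$ such that every point of this interval is within $h$ of one of them. Choose admissible trees with $|s_i-f_{a_i}|\le h^2$ on $D_{a_i}$, and put $t_i=h^{3/2}$. Then $\sum_it_i\le h^{1/2}$.

If $\lambda\in[w,\frac14]$ and $|\lambda-a_i|\le h\le w/4$, then $\lambda\in D_{a_i}$ and $0<s_i(\lambda)\le(1+2/w)h^2$. Hence $W\to\infty$ uniformly on $[w,\frac14]$ as $h\to0$. For $|\lambda|\le w'$ we have $|s_i|\ge(w-w')^2-h^2$ for all $i$, so $W\to0$ uniformly on this disc.

\emph{Step 2. If $a\le\frac14$, and both $\mathsf B(k,5a/3)$ and $\mathsf B(k+1,3a/2)$ hold, then $\mathsf A(k+2,a)$ holds.}
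Fix a small $\eta>0$. The first hypothesis provides a tree of depth $k+1$ with pivot $\widetilde s=e_a-\lambda+W_1$, where $W_1\ge1$ on $[5a/3,\frac14]$ and $W_1$ is as small as we wish on $|\lambda|\le3a/2$. This tree is admissible, because $e_a>5a/3$. As $W_1\to0$,
\[
\psi:=-\lambda+\frac{(1-\lambda)(a^2+\eta)}{\widetilde s}\ \longrightarrow\ f_a+\frac{\eta(1-\lambda)}{e_a-\lambda}
\]
uniformly on $|\lambda|\le3a/2$, and the limit is positive on $[0,3a/2]$. We fix $W_1$ so that $\psi$ is positive on this interval and within $\eta$ of its limit on the disc.

The second hypothesis provides $W_2$, with total weight at most $\eta$, such that $W_2\ge1$ on $[3a/2,\frac14]$ and $|W_2|\le\eta$ on $D_a$. Then $s=\psi+W_2$ is the pivot of a tree of depth $k+2$ with $e=0$. For $\lambda\in[0,\frac14]$, we have $s>\psi>0$ if $\lambda\le3a/2$, and $s\ge W_2-\lambda>0$ otherwise. So the tree is admissible, and $s\to f_a$ uniformly on $D_a$ as $\eta\to0$.

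\emph{Step 3.} Let $w_k=\frac14(2/3)^{\lfloor k/2\rfloor}$. By induction from $k=0$ and $k=1$, Steps 1 and 2 give $\mathsf B(k,w)$ for all $w>w_k$, and $\mathsf A(k,a)$ for all $a\in(w_k,\frac14]$. By Hurwitz's theorem, every point of $\Gamma=[w_N,\frac14]$ is thus a limit of eigenvalues of admissible trees of depth $N$.

For this interval, $g(0)=\log\frac{1+\sigma}{1-\sigma}$ with $\sigma=2\sqrt{w_N}\le\sqrt{2/3}$. Hence $g(0)\le3\sigma\le4(2/3)^{N/4}$, and Lemma \ref{lem:sum} gives the residual bound. Finally, we add a summand with an eigenvalue close to $w_N$. This eigenvalue is not real, by admissibility, and $w_N<(2/3)^{N/2}$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

For symmetric multiple saddle-point systems with the block-triangular preconditioner $\cP$, the real eigenvalues of the problem and of its leading subproblems suffice to bound GMRES in the $\cD$-norm. They keep the complex eigenvalues away from the origin, and they limit the effect of non-normality to a prefactor that is independent of the dimension. For a fixed number of blocks, the worst-case rate is of order $\sqrt{\theta\min\{\theta,\lmin\}/\lmax}$. Under the hypotheses of Theorem \ref{thm:random} the dependence on $\theta$ disappears. This agrees with the correlation reported in \cite{BBP}, although our random model differs from the generator used there.

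We have not optimized the absolute constants, and they are too pessimistic to predict actual iteration counts. The best base of the exponential dependence on $N$ in \eqref{main} lies between $(3/2)^{1/4}$ and $16$, and we have not determined it.

\end{document}
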